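# ON THE BEST UNIFORM ESTIMATE OF A DISTRIBUTION FUNCTION FROM $n$ MOMENTS

Claude

*Autonomous unpublished manuscript*

**1. Statement of the problem.** Let $F$ be the distribution function of a probability measure on the cube $I=[0,1]^d$, and let $f_1,f_2,\dots$ be continuous functions on $I$. Suppose that we know only the moments

$$a_i=\int_I f_i\,dF,\qquad i=1,\dots,n. \tag{1.1}$$

For $d=1$ Blum [2] proved that, if the sequence $f_i$ is fundamental, any solution of a certain finite linear system gives an estimate which converges to $F$ at its points of continuity. We ask how small the uniform error of an estimate can be made when the $f_i$ may be chosen freely, but in advance.

For $0<\alpha\le1$ let $\mathcal F_\alpha$ be the class of distributions on $I$ whose one-dimensional marginals give mass at most $2u^\alpha$ to every interval of length $u$. We shall show that, for fixed $d$ and $\alpha$, the least possible maximum error over $\mathcal F_\alpha$ has the exact order

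$$\rho_n(\alpha)=\begin{cases} n^{-1/2}(\log n)^d, & \text{if } \alpha<\tfrac12,\text{ or if }\alpha=\tfrac12\text{ and } d\ge2,\\[2pt] n^{-1/2-(\alpha-1/2)/d}, & \text{otherwise.}\end{cases} \tag{1.2}$$

For copulas, that is, distributions with uniform marginals in dimension $d\ge2$, the exact order is $n^{-(d+1)/(2d)}$. One explicit sequence $f_i$ attains all these orders, and any solution of a system like Blum's serves as the estimate. The same sequence gives a quantitative form of his theorem for arbitrary $F$.

The main difficulty is to approximate the matrix $1[x\le y]$, on a grid of $N$ points, by a matrix of rank $n$ in the maximum norm. The factorization norm of this matrix has order $(\log N)^d$ (Kwapień and Pełczyński [7]). A random projection, as in [8], therefore gives an error of order $n^{-1/2}(\log N)^{d+1/2}$. The lower bounds known to us are smaller by a factor of at least $(\log N)^{1/2}$; see Alon, Lee, Shraibman and Vempala [1], and Kashin, Malykhin and Ryutin [6]. Malykhin [9] found the exact order for $d=1$ when the maximum is replaced by an $L_q$ norm, $2<q<\infty$. Theorem 1 below closes the gap in the maximum norm, in every dimension, whenever $2n\le N$ and $N$ is at most a fixed power of $n$. It does not settle the case of a fixed error, considered in [1], where $N$ is much larger.

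Codes and polynomials over finite fields have long been used to approximate the identity matrix (Kashin [5], Höllig [4]; our version is that of DeVore [3]). The new step is to let the point at which a polynomial is evaluated also select a term of a Fourier series. Then only boundedly many terms can be in error at any one entry. Our lower bound is a trace argument, of the kind used in [1] and [9]. For $d=1$, classes like $\mathcal F_\alpha$ appear in Novak's study of adaptive methods [10].

We write $x\le y$ for the coordinatewise order and $\mathbf 1=(1,\dots,1)$. The positive constants $c,C$ depend only on $d$ and, where these occur, on $A$ and $\alpha$. Throughout, $n\ge2$.

**2. Conditions for approximate uniqueness on a grid.** Let $\Gamma=\{0,\dots,U-1\}^d$ and $N=U^d$. Put $\Delta(y,x)=1[x\le y]$ for $x,y\in\Gamma$, so that $\Delta p$ is the distribution function of a mass vector $p$. Define

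$$\delta_n(U)=\min_{\operatorname{rank}\tilde\Delta\le n}\ \max_{x,y}|\Delta(y,x)-\tilde\Delta(y,x)|,$$

the minimum being over real matrices. If $\tilde\Delta$ approximates $\Delta$ within $\delta$, and $\sigma$ is orthogonal to the rows of $\tilde\Delta$, then

$$\|\Delta\sigma\|_\infty\le\delta\,\|\sigma\|_1. \tag{2.1}$$

Conversely, by the Hahn–Banach theorem, if (2.1) holds for all $\sigma$ orthogonal to $n$ given vectors, then $\delta_n(U)\le\delta$. This is the finite counterpart of Blum's condition for uniqueness.

THEOREM 1. *Let $A>1$ and $2n\le N\le n^A$. Then*

$$c\,n^{-1/2}\log^d(N/n)\le\delta_n(U)\le C\,n^{-1/2}\log^d(N/n).$$

We need two lemmas.

LEMMA 1. *Let $M(y,x)=\sum_{k=1}^K c_ku_k(y)v_k(x)$ be a real matrix, where $c_k,u_k,v_k$ may be complex and $|u_k|,|v_k|\le1$. Put $\nu=\sum|c_k|$. Let $q\ge2K$ be a prime, and let $p,p'$ range over a set of at most $q^{D+1}$ labels. Then the matrix $1[p=p']\,M(y,x)$, with rows $(p,y)$ and columns $(p',x)$, is within $2D\nu/q$, in every entry, of a real matrix of rank at most $2q^2$.*

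PROOF. We may assume that no $c_k$ is zero. Identify the labels with distinct polynomials of degree at most $D$ over $\mathbb F_q$. Choose disjoint sets $T_k\subset\mathbb F_q$ with $|T_k|=\lceil q|c_k|/(2\nu)\rceil$. This is possible because these numbers add up to at most $q/2+K\le q$. Consider

$$\sum_{k=1}^K\frac{c_k}{|T_k|}\sum_{t\in T_k}\ \sum_{s\in\mathbb F_q}u_k(y)1[p(t)=s]\cdot v_k(x)1[p'(t)=s]. \tag{2.2}$$

This is a sum of at most $q^2$ complex matrices of rank one. If $p=p'$, it equals $M(y,x)$. If $p\ne p'$, the two polynomials agree at no more than $D$ points. Each such point lies in at most one $T_k$, and contributes at most $|c_k|/|T_k|\le2\nu/q$ in modulus. The real part of (2.2) is the required matrix. ∎

The case $M=1$ gives the following classical fact. For each integer $m\ge1$ and each real $r>0$ there are at most $r$ vectors in $\mathbb R^m$ such that every $w$ orthogonal to them satisfies

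$$\|w\|_\infty\le Cr^{-1/2}\bigl(1+\log^+(m/r)\bigr)\|w\|_1. \tag{2.3}$$

Indeed, for $r<128$ no vectors are needed. Otherwise take a prime $q$ between $\sqrt{r/8}$ and $\sqrt{r/2}$. Then $q^4\ge r$, so we may take $D=\lceil4+\log_2^+(m/r)\rceil$.

LEMMA 2. *Let $V\subset\mathbb R^\Gamma$ be a subspace of dimension at most $n$.*

(a) *If $N\ge2n$, there is a vector $\sigma\perp V$ with $\|\sigma\|_2\le1$ and $\|\Delta\sigma\|_\infty\ge2^{-d-1}$.*

(b) *If $N\ge C_0n$, where $C_0$ depends only on $d$, there is a vector $\sigma=g+w$ orthogonal to $V$ with*

$$\|g\|_1\le C\log^dU,\qquad \|w\|_2\le C(n/N)^{1/2},\qquad \|\Delta\sigma\|_\infty\ge c\log^d(N/n).$$

PROOF. Let $P$ be the orthogonal projection on $V$.

(a) Some diagonal entry of $\mathrm{Id}-P$ is at least $1/2$. Let $\sigma$ be the corresponding column. Each entry of $\sigma$ is a signed sum of at most $2^d$ entries of $\Delta\sigma$, and the assertion follows.

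(b) By passing to a slightly smaller grid, and extending $\sigma$ by zero, we may suppose that $4$ divides $U$. Put $T=\lceil n^{1/d}\rceil$. On the integers modulo $U$ let $\chi$ be the indicator of $\{1,\dots,U/2\}$, and let

$$b(t)=\frac2U\sum_{T\le k\le U/4}\sin\frac{2\pi kt}U .$$

We have $b(0)=0$ and $|b(t)|\le1/|t|$ for $0<|t|\le U/2$, so $\|b\|_1\le C\log U$. Moreover

$$\gamma:=\sum_t\chi(t)b(t)=\frac2U\sum_{\substack{T\le k\le U/4\\ k\text{ odd}}}\cot\frac{\pi k}U\ \ge\ c\log(N/n).$$

We take $C_0$ so large that this holds and $\gamma\ge4$.

Define matrices $B(y,x)=\prod_i b(y_i-x_i)$ and $X(y,x)=\prod_i\chi(y_i-x_i)$. Both are diagonal in the Fourier basis. The eigenvalue of $B$ at a frequency $(k_1,\dots,k_d)$ has modulus one if all $|k_i|$ lie in $[T,U/4]$, and is zero otherwise. At the former frequencies the eigenvalue of $X$ has modulus at most $\prod_i U/(2|k_i|)\le N/n$. Hence $\|B\|\le1$ and $\|X^{\mathsf T}B\|\le N/n$ in the operator norm.

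Let $X_y,g_y,w_y$ be the $y$th rows of $X$, $B$, and $-BP$. Then $\sigma_y=g_y+w_y$ is orthogonal to $V$, and

$$\sum_y\langle X_y,\sigma_y\rangle=N\gamma^d-\operatorname{tr}(PX^{\mathsf T}B)\ge N(\gamma^d-1),\qquad \sum_y\|w_y\|_2^2\le n .$$

Put $\theta_y^2=(N/n)\|w_y\|_2^2$, so that the mean of $\theta_y^2$ is at most one. Comparing means, we find a point $y$ with

$$\langle X_y,\sigma_y\rangle\ge\tfrac12\gamma^d(1+\theta_y^2)-1.$$

The vector $\sigma=\sigma_y/\max(1,\theta_y)$ has a decomposition with the first two properties, and $\langle X_y,\sigma\rangle\ge\gamma^d/4$. Finally, $X_y$ is the indicator of a product of cyclic intervals, and so is a signed sum of at most $3^d$ rows of $\Delta$. This gives the third property. ∎

PROOF OF THEOREM 1. For the lower bound let $V$ be the row space of $\tilde\Delta$. Apply Lemma 2(a) if $N<C_0n$, and Lemma 2(b) otherwise. In both cases $\|\sigma\|_1\le C\sqrt n$, because $\|w\|_1\le\sqrt N\|w\|_2$ for every vector $w$ and $U\le n^A$. Now use (2.1).

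For the upper bound we may assume that $n$ is large. If $0\le x,y<m$, each of $1[x<y]$ and $1[x\le y]$ is the indicator of an interval of $m$ residues modulo $2m$, evaluated at $y-x$. Its Fourier coefficients have moduli adding up to at most $2+\log m$. Thus a product of $d$ such comparisons, one in each coordinate, has the form required in Lemma 1, with

$$K\le(2m)^d,\qquad \nu\le(2+\log m)^d. \tag{2.4}$$

We shall always have $m\le n^{1/(3d)}$ and $q\ge c\sqrt n$, and we shall use at most $N\le n^A$ labels. For large $n$ we then have $q\ge2K$, and we may take $D=\lceil3A\rceil$.

Suppose first that $m=\lceil4dN/n\rceil$ is at most $n^{1/(3d)}$. Then $m\le U$. Write $x_i=m\bar x_i+x_i'$ with $0\le x_i'<m$, and similarly for $y_i$. Then

$$1[x_i\le y_i]=1[\bar x_i<\bar y_i]+1[\bar x_i=\bar y_i]\,1[x_i'\le y_i'].$$

Multiply these identities over $i$. Group the terms according to the first coordinate $i$, if any, in which the first summand is taken. The $i$th group depends on $x_i$ only through $\bar x_i$, so its rank is at most $U^{d-1}\lceil U/m\rceil\le n/(2d)$. We keep these $d$ groups exactly. The one remaining term is

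$$1[\bar x=\bar y]\prod_i1[x_i'\le y_i'].$$

Apply Lemma 1 to it, with a prime $q$ between $\sqrt n/4$ and $\sqrt n/2$. The total rank is at most $n$. By (2.4) the error is at most $Cn^{-1/2}\log^d(N/n)$.

In the remaining case $\log(N/n)\ge c\log n$. Take $m=\lfloor n^{1/(3d)}\rfloor$. The integers below $U$ have $J\le C$ digits in base $m$. Comparing digits from the left, we have

$$1[x_i\le y_i]=\sum_{j=1}^J1[x_i,y_i\text{ agree before digit }j]\cdot1[\text{digit }j\text{ of }x_i<\text{digit }j\text{ of }y_i],$$

with $\le$ in place of $<$ when $j=J$. Multiplication over $i$ expresses $\Delta$ as a sum of $J^d$ matrices. Apart from repeated or omitted rows and columns, each is of the kind treated in Lemma 1, the label being the $d$-tuple of initial digit strings. Choose a prime $q$ with $q\le(n/(2J^d))^{1/2}\le2q$. The total rank is at most $n$, and the total error is at most $2J^dD\nu/q\le Cn^{-1/2}\log^dn$. ∎

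**3. Construction of the sequence $f_n$.** Given $U\ge2$, put $h=1/(U-1)$. For $x\in\Gamma$ let $\tau_x$ be the continuous function on $I$ which is multilinear on each cell of the grid $h\Gamma$, equals one at $hx$, and vanishes at the other nodes. The numbers $p^F(x)=\int\tau_x\,dF$ form a probability vector, and

$$F(hy)\le\Delta p^F(y)\le F(hy+h\mathbf 1),\qquad y\in\Gamma. \tag{3.1}$$

To a vector $v\in\mathbb R^\Gamma$ we attach the function $\sum_xv(x)\tau_x$. Its moment is $\langle v,p^F\rangle$.

Suppose that $F$ and $G$ satisfy $\|\Delta(p^F-p^G)\|_\infty\le\varepsilon$. Given $z\in I$, choose $y\in\Gamma$ with $z\le hy\le z+h\mathbf 1$. Then (3.1) gives $G(z)\le F(z+2h\mathbf 1)+\varepsilon$. This extends at once to all $z\in\mathbb R^d$. Interchanging $F$ and $G$, we obtain

$$F(z-2h\mathbf 1)-\varepsilon\le G(z)\le F(z+2h\mathbf 1)+\varepsilon. \tag{3.2}$$

Our sequence is made of blocks of two kinds.

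For integers $k\ge2$ and $l\ge1$, take $U=2^{kl}$. The block $\mathcal B(k,l)$ consists of the functions attached to a basis of the row space of the matrix of rank at most $2^l$ constructed in Theorem 1, with $A=kd$.

For an integer $s\ge1$, take $U=2^{sd}$. A *layer* is a subset of $\Gamma$ on which one coordinate has a given value. For $j\in\{0,\dots,sd\}^d$, a *box of shape $j$* is a product of dyadic intervals of $2^{-j_1}U,\dots,2^{-j_d}U$ points. Put

$$|j|=\sum_i j_i,\qquad \kappa_j=1+\sum_i|j_i-s|,\qquad n_j=U\kappa_j^{-d-1}.$$

The block $\mathcal B'(s)$ consists of the functions attached to the following vectors.

(i) The indicators of the $dU$ layers.

(ii) For each shape with $2^{|j|}\le n_j$, the indicators of all boxes of that shape.

(iii) For each other shape, choose a coordinate in which $j$ takes its largest value $J$. Cut $\Gamma$ along that coordinate into $2^J$ equal slabs. Each slab contains $m=2^{|j|-J}$ boxes of shape $j$. For each slab take the vectors of (2.3), with $r=n_j2^{-J}$, regarded as linear combinations of the indicators of these boxes.

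The series $\sum\kappa_j^{-d-1}$ converges over $j\in\mathbb Z^d$. Hence $\mathcal B'(s)$ has at most $C2^{sd}$ members.

Fill the odd places of the sequence $f_i$ with the blocks $\mathcal B(k,l)$, in order of $k+l$. Fill the even places with the blocks $\mathcal B'(s)$, in order of $s$. The blocks with $k+l\le t$ have at most $2^t$ members in all. Therefore, for fixed $k$ and large $n$, the functions $f_1,\dots,f_n$ include a block $\mathcal B(k,l)$ with $2^l\ge c_kn$, and a block $\mathcal B'(s)$ with $2^{sd}\ge cn$.

These $n$ functions are multilinear on the cells of a common product grid. Consider the following system, with one unknown $H_z$ for each node $z$ of that grid:

$$H_z\ge0,\qquad \sum_zH_z=1,\qquad \sum_zf_i(z)H_z=a_i\quad(i=1,\dots,n). \tag{3.3}$$

The integrals with respect to $F$ of the nodal basis functions of this grid form a solution. Every solution defines a distribution with the same first $n$ moments as $F$. The upper bounds below hold for all such distributions.

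THEOREM 2. *Let $A>0$. If two distributions $F,G$ on $I$ have the same moments with respect to $f_1,\dots,f_n$, then for every $y$*

$$F(y-n^{-A}\mathbf 1)-Cn^{-1/2}\log^dn\ \le\ G(y)\ \le\ F(y+n^{-A}\mathbf 1)+Cn^{-1/2}\log^dn .$$

*If $A>1/d$, the order cannot be improved. For all large $n$ and any $n$ bounded Borel functions, there are distributions $F,G$ with the same moments, and a point $y$, such that*

$$G(y)\ge F(y+n^{-A}\mathbf 1)+cn^{-1/2}\log^dn.$$

THEOREM 3. *Let $0<\alpha\le1$, and let $\rho_n(\alpha)$ be given by* (1.2).

(a) *If $F\in\mathcal F_\alpha$, and $G$ is any distribution on $I$ with the same moments with respect to $f_1,\dots,f_n$, then $\|F-G\|_\infty\le C\rho_n(\alpha)$.*

(b) *For any $n$ bounded Borel functions there are $F,G\in\mathcal F_\alpha$ with the same moments and with $\|F-G\|_\infty\ge c\rho_n(\alpha)$. If $\alpha=1$ and $d\ge2$, both may be taken to be copulas.*

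By (b), every estimate based on $n$ preassigned moments, linear or not, has error at least $c\rho_n(\alpha)/2$ for some member of the class.

**4. Proof of Theorem 2.** For the upper bound we may assume that $n$ is large. Put $k=\lceil A\rceil+2$, and use a block $\mathcal B(k,l)$ with $2^l\ge cn$ among the first $n$ functions. Its grid has $2h\le n^{-A}$. Since $\|p^F-p^G\|_1\le2$, Theorem 1 and (2.1) give

$$\|\Delta(p^F-p^G)\|_\infty\le Cn^{-1/2}\log^dn.$$

The assertion follows from (3.2).

For the lower bound choose $\beta$ with $1/d<\beta<A$, and put $U=\lceil n^\beta\rceil$. Let $V$ be spanned by the constant vector and the values of the given functions at the points $x/U$, $x\in\Gamma$. Lemma 2(b), with $n+1$ in place of $n$, gives a vector $\sigma\perp V$ with $\|\sigma\|_1\le C\sqrt n$. After a change of sign, $\Delta\sigma(x_0)\ge c\log^dn$ for some $x_0$.

Let $G$ and $F$ put the masses $2\sigma^+(x)/\|\sigma\|_1$ and $2\sigma^-(x)/\|\sigma\|_1$ at the points $x/U$. They are probability distributions with the same moments. At $y=x_0/U$ we have $G(y)-F(y)\ge cn^{-1/2}\log^dn$. Also $F(y+n^{-A}\mathbf 1)=F(y)$, since $n^{-A}<1/U$ for large $n$. ∎

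**5. Proof of Theorem 3.** It is enough to treat large $n$. For $F\in\mathcal F_\alpha$ and $t>0$ we have

$$F(y+t\mathbf 1)-F(y)\le2d\,t^\alpha. \tag{5.1}$$

In the first case of (1.2), part (a) therefore follows from Theorem 2 with $A=1/(2\alpha)$. For the second case we use the other blocks.

LEMMA 3. *Let $\alpha>1/2$, $F\in\mathcal F_\alpha$, and $U=2^{sd}$. If $F$ and $G$ have the same moments with respect to $\mathcal B'(s)$, then*

$$\|\Delta(p^F-p^G)\|_\infty\le CU^{-1/2-(\alpha-1/2)/d}.$$

PROOF. Put $\sigma=p^F-p^G$. Any $t$ consecutive parallel layers have $p^F$-mass at most $2((t+1)h)^\alpha\le8(t/U)^\alpha$. By (i) the same is true of $p^G$.

A set $\{x\le y\}$ is a disjoint union of dyadic boxes, at most one of each shape. Boxes of the shapes in (ii) have $\sigma$-mass zero. Consider a shape $j$ in (iii), and write $\kappa=\kappa_j$. From $2^{|j|}>n_j$ we obtain

$$\kappa-1=2\sum_i(j_i-s)^+-(|j|-sd)\le2d\,(J-s)^++(d+1)\log_2\kappa .$$

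If $J<s$, this bounds $\kappa$ by a constant, and $J\ge s-\kappa$. Thus in every case

$$J\ge s+\frac{\kappa}{4d}-C. \tag{5.2}$$

Let $w$ be the vector of $\sigma$-masses of the boxes of shape $j$ in one slab. Then $\|w\|_1\le16\cdot2^{-J\alpha}$, and $m/r=2^{|j|}/n_j\le2^\kappa\kappa^{d+1}$. By (2.3) and (5.2),

$$\|w\|_\infty\le CU^{-1/2}\kappa^{(d+3)/2}\,2^{-J(\alpha-1/2)}\le CU^{-1/2}2^{-s(\alpha-1/2)}\cdot\kappa^{(d+3)/2}\,2^{-(\alpha-1/2)\kappa/(4d)} .$$

The last two factors have a finite sum over $j\in\mathbb Z^d$. Since $2^s=U^{1/d}$, the lemma follows. ∎

Now choose a block $\mathcal B'(s)$ with $U\ge cn$ among the first $n$ functions. For $\alpha>1/2$, Lemma 3, (3.2) and (5.1) give

$$\|F-G\|_\infty\le C\rho_n(\alpha)+Cn^{-\alpha}\le C\rho_n(\alpha).$$

For $\alpha=1/2$ and $d=1$, (i) gives $p^F=p^G$, and the error is at most $Cn^{-1/2}$. This proves (a).

To prove (b), divide $I$ into $N=U^d$ equal cells, indexed by $\Gamma$. Let $V$ be spanned by the constant vector and the vectors of cell averages of the given functions. For a vector $\sigma$, let $\bar\sigma$ be the signed measure which spreads the mass $\sigma(x)$ uniformly over cell $x$. If $\sigma\perp V$, then the total mass and the $n$ moments of $\bar\sigma$ vanish.

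Call a set $\{z\in I:z_i\in E\}$, where $E\subset[0,1]$ is an interval of length $u$, a *strip of width $u$*. Suppose that $\sigma\perp V$ and that

$$|\bar\sigma|(S)\le\Theta u^\alpha\quad\text{for every strip }S\text{ of width }u. \tag{5.3}$$

The measures $\bar\sigma^+/\Theta$ and $\bar\sigma^-/\Theta$ have the same mass $\mu\le1/2$. Add $1-\mu$ times Lebesgue measure to each. We obtain $F,G\in\mathcal F_\alpha$ with the same moments, and

$$\|F-G\|_\infty\ge\|\Delta\sigma\|_\infty/\Theta. \tag{5.4}$$

It remains to choose $U$, $\sigma$ and $\Theta$.

In the first case of (1.2) we have $\alpha\le1/2$ and $\alpha<d/2$. Choose $\beta$ with $1/d<\beta<1/(2\alpha)$, put $U=\lceil n^\beta\rceil$, and take $\sigma=g+w$ from Lemma 2(b). By the Schwarz inequality,

$$|\bar w|(S)\le(Nu)^{1/2}\|w\|_2\le C\sqrt n\,u^\alpha.$$

Since $\alpha\beta<1/2$, we also have

$$|\bar g|(S)\le\|g\|_1\min(1,Uu)\le C(\log U)^dU^\alpha u^\alpha\le C\sqrt n\,u^\alpha .$$

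Thus (5.3) holds with $\Theta=C\sqrt n$, and (5.4) gives the lower bound $cn^{-1/2}\log^dn$.

In the second case $\alpha\ge1/2$. Take $U$ of order $n^{1/d}$ with $N\ge2\dim V$, and take $\sigma$ from Lemma 2(a). The Schwarz inequality, applied first to $S$ and then to single layers, gives

$$|\bar\sigma|(S)\le\min\bigl(U^{d/2}u^{1/2},\ U^{(d+1)/2}u\bigr)\le U^{(d-1)/2+\alpha}u^\alpha .$$

Hence we may take $\Theta=U^{(d-1)/2+\alpha}$, and (5.4) gives the lower bound $cn^{-1/2-(\alpha-1/2)/d}$.

Finally let $\alpha=1$ and $d\ge2$. Add the indicators of the layers to $V$. We can still take $U$ of order $n^{1/d}$ with $U^d\ge2(n+dU)$. The measures $\bar\sigma^\pm/\Theta$ now have the same marginals, with densities $\varphi_1,\dots,\varphi_d$, and these are at most one by (5.3). In place of a multiple of Lebesgue measure, add to both the measure with density

$$(1-\mu)^{1-d}\prod_{i=1}^d\bigl(1-\varphi_i(z_i)\bigr).$$

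The results are two copulas with the same moments, and (5.4) still holds. ∎
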